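# Sharp Approximation Thresholds for Least-Squares Blind Calibration with Worst-Case Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind calibration recovers a signal in $\mathbb R^n$ and the gains of $m$ sensors from $p$ snapshots. Cambareri and Jacques showed that its non-convex least-squares formulation can be solved to global optimality given enough noiseless random measurements and gains close to one. We determine how far such a guarantee can extend to worst-case noisy data. When the gains have mean one and deviate from it by at most $\rho<1$, we ask for the smallest ratio between the residual and the noise energy that can be guaranteed in polynomial time. For arbitrary sensing matrices the threshold is $1/(1-\rho^2)$, unless $\mathrm P=\mathrm{NP}$. For Rademacher or quantised Gaussian matrices near the counting bound, with $p=m^q$, $q\ge4$ and $m\le mp-n\le m^{q-1}$, it is $1+\rho^2$ if $\rho\le\frac12$ and $1+\frac{\rho}{4(1-\rho)}$ otherwise, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Convex programs attain both thresholds to any fixed accuracy. The lower bounds let the signal and noise depend on the matrices, and hold even for exponentially small relative noise. Finally, for sub-Gaussian matrices with $mp\ge C(\rho,\varepsilon)(n+m)$, the ratio $1+\varepsilon$ is attainable for all data with high probability.

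**Index Terms.** Blind calibration, non-convex optimisation, hardness of approximation, sample complexity, bilinear inverse problems.

## I. Introduction

An array with unknown gains can be calibrated without training signals by observing one scene through several sensing matrices $A_1,\dots,A_p\in\mathbb R^{m\times n}$. We group the measurements by sensor. If $B_i\in\mathbb R^{p\times n}$ collects the $i$-th rows of these matrices, the sensing model is
$$y_i=d_iB_ix+\nu_i\in\mathbb R^p,\qquad i\in[m],\tag{1}$$
with unknown signal $x\in\mathbb R^n$, noise $\nu$, and gains in
$$\mathcal C_\rho:=\Big\{d\in[1-\rho,1+\rho]^m:\ \textstyle\sum_i d_i=m\Big\},\qquad 0<\rho<1 .$$

Cambareri and Jacques [1] proposed fitting (1) by least squares, with the gains constrained to a simplex. For $\nu=0$, sub-Gaussian matrices and $\rho<1/9$, they showed that projected gradient descent reaches the global optimum. Their main sampling requirement is $\sqrt m\,p\gtrsim(n+m)\log n$, to be compared with the counting bound $mp\ge n+m$. Their journal paper [2] reduces it to $mp\gtrsim(n+m)\log^2(m(p+n))$ and proves stability under bounded noise. It is natural to ask whether this least-squares problem remains tractable for noisy data all the way down to the counting bound, or for matrices that are not random. We show that in both cases it does not, and we find the exact loss.

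Earlier convex methods linearise (1) by using reciprocal gains [3]–[5]. Ling and Strohmer [6] proved error bounds for this linearisation, and Li, Lee and Bresler [7] analysed related spectral methods. For blind deconvolution, Pinilla and Egiazarian [8] recently bounded the error of every stationary point in an anchored region. These works control the estimation error rather than the gap to the least-squares optimum. On the negative side, weighted rank-one approximation [9] and cone-constrained singular values [10] are NP-hard to compute. We are not aware of an earlier constant-factor lower bound for blind calibration, with either arbitrary or random matrices.

Our reductions build on the subspace encoding of Smooth Label Cover due to Guruswami, Raghavendra, Saket and Wu [11], in the form given by Briët, Regev and Saket [12]. The use of the Berry–Esseen theorem to analyse such an encoding also comes from these works. We add two constructions. The first is a two-snapshot sensor whose residual has a near-pole, which penalises the vectors that encode no labelling. The second plants a hard instance in the data for a *given* random sensing operator.

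**Table I.** Approximation ratios, up to an arbitrarily small constant, for guarantees that hold for all data. The ratio is defined in (3).

| Sensing matrices | Attainable ratio | A smaller ratio implies |
|---|---|---|
| Arbitrary, $p\ge2$ | $\alpha_{\rm arb}(\rho):=\dfrac1{1-\rho^2}$ | $\mathrm P=\mathrm{NP}$ |
| Random, finite alphabet, $p=m^q$, $q\ge4$, $m\le mp-n\le m^{q-1}$ | $\alpha_{\rm rand}(\rho):=1+\rho^2$ if $\rho\le\frac12$, and $1+\dfrac{\rho}{4(1-\rho)}$ otherwise | $\mathrm{NP}\subseteq\mathrm{BPP}$ |
| Sub-Gaussian, $mp\ge C\varepsilon^{-8}(n+m)$ | $1+\varepsilon$ (real arithmetic) | no claim |

Section II defines the ratio and introduces two convex programs. Section III proves the three rows of Table I as Theorems 1, 2 and 3.

## II. An Approximation Approach to Blind Calibration

### A. Problem Statement

Put $N:=mp$ and stack the blocks of (1) into $B\in\mathbb R^{N\times n}$ and $y,\nu\in\mathbb R^N$. For $h\in\mathbb R^m$, let $\bar h$ be the diagonal matrix that multiplies the $i$-th block by $h_i$, and let $\langle h\rangle:=\frac1m\sum_ih_i$. Products, powers and reciprocals of gain vectors are entrywise. Unmarked norms are Euclidean or spectral.

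Up to a normalising factor, the problem posed in [1] is
$$\min_{\xi\in\mathbb R^n,\ \gamma\in\Pi^m_+}f(\xi,\gamma),\qquad f(\xi,\gamma):=\|\bar\gamma B\xi-y\|^2,\tag{2}$$
where $\Pi_+^m:=\{\gamma\ge0:\langle\gamma\rangle=1\}$. Since $f(\xi/s,s\gamma)=f(\xi,\gamma)$, any non-zero $\gamma\ge0$ can be rescaled into $\Pi^m_+$.

An algorithm has *ratio* $\alpha$ on $B$ if, for every $y$, it returns a feasible point of (2) with
$$f(\xi,\gamma)\le\alpha f_\rho,\qquad f_\rho:=\min_{\mathbb R^n\times\mathcal C_\rho}f.\tag{3}$$
Equivalently, its residual is at most $\alpha\|\nu\|^2$ whenever (1) holds with $d\in\mathcal C_\rho$. An exact solver of (2) has ratio one, as does an exact solver of its restriction to $\mathcal C_\rho$ studied in [2].

Throughout, $\rho$ is a fixed rational number. Except in Theorem 3, inputs and outputs are rational and time is measured in bit operations.

A *random* $B$ has i.i.d. entries distributed as a fixed centred, non-degenerate, sub-Gaussian variable $X$. Rescaling $B$ does not affect ratios, so we take $\mathbb EX^2=1$ in probabilistic estimates. We say that $X$ has a *finite alphabet* if it takes finitely many rational values with rational probabilities. Rademacher and symmetrically quantised Gaussian entries, with rounded probabilities, are examples.

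### B. Solution by Convex Programming

Our first method minimises
$$F(\xi,h):=\sum_{i=1}^m\frac{\|B_i\xi-h_iy_i\|^2}{2h_i-1},\qquad \frac1{1+\rho}\le h_i\le\frac1{1-\rho},\tag{4}$$
and returns $(\xi,1/h)$, rescaled. Each term is the squared norm of a linear function divided by a positive affine function, so (4) is a second-order cone program.

**Proposition 1** (Convex Surrogate). *For every $\varepsilon>0$ and all $B,y$, one can compute in polynomial time a point of $\mathbb R^n\times[1-\rho,1+\rho]^m$ at which $f$ is at most $\frac{1+\varepsilon}{1-\rho^2}$ times its minimum on that set.*

*Proof.* With $\gamma=1/h$ we have
$$F(\xi,h)=\sum_i\frac{\|\gamma_iB_i\xi-y_i\|^2}{1-(\gamma_i-1)^2}.$$
Thus $f\le F\le f/(1-\rho^2)$ on the domain of (4), and it suffices to minimise $F$ within a factor $1+\varepsilon$.

First minimise $\|B\xi-\bar hy\|^2$ on the same domain. This convex quadratic program can be solved exactly in polynomial time [13]. If its value is zero, we are done. Otherwise its value, and hence $\min F$, is at least $2^{-\rm poly}$, where poly denotes a polynomial in the input length.

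We may restrict $\xi$ to the row space of $B$. There the inequality $F\le F(0,\mathbf 1)$ confines it to a ball of radius $2^{\rm poly}$. The ellipsoid method [14] then gives the required accuracy in polynomial time. ∎

The denominator in (4) is, up to scale, the chord of $h\mapsto h^2$ familiar from proofs of the Kantorovich inequality.

Our second method is the linearisation of [3]–[6], with a lower bound on $h$ and a refitting step. It solves
$$\min\ \|B\xi-\bar hy\|^2\quad\text{subject to}\quad\langle h\rangle=1,\quad h_i\ge1-\rho,\tag{5}$$
takes $\gamma\in\Pi_+^m$ proportional to $1/h$, and then minimises $f(\cdot,\gamma)$. Both steps can be carried out exactly in polynomial time.

## III. Hardness and Approximation Guarantees

We proceed in four steps: *(i)* we isolate a hard problem about subspaces; *(ii)* we encode it in two snapshots, which shows that (4) is optimal; *(iii)* we encode it in the data of a random operator, which shows that (5) is optimal near the counting bound; *(iv)* we show that oversampling removes the obstruction.

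### A. A Hard Problem on Subspaces

A Label Cover instance is a regular graph $(V,E)$ with a map $\pi_{eu}:[L]\to[L']$ for each edge $e$ and endpoint $u$. A labelling $\ell:V\to[L]$ satisfies $e=uv$ if $\pi_{eu}(\ell(u))=\pi_{ev}(\ell(v))$. We use the following result of [11], as stated in [12, Theorem 2.1].

*For all $\zeta,\kappa>0$ there are integers $L,L'$, and an integer $J$ depending only on $\zeta$, for which it is NP-hard to distinguish satisfiable instances from those in which every labelling satisfies fewer than $\zeta|E|$ edges. The instances have three further properties:*

- *every fibre of every $\pi_{eu}$ has at most $J$ elements;*
- *for each $u$ and $j\ne j'$, at most a fraction $\kappa$ of the edges at $u$ have $\pi_{eu}(j)=\pi_{eu}(j')$;*
- *any $\delta|V|$ vertices span at least $\delta^2|E|/2$ edges.*

Call a vector $w$ *$\tau$-peaked* if $w\ne0$ and $\|w\|_\infty\ge\tau\|w\|$. The next lemma is the decoding argument of [11], [12]. We give its proof because we need a version with no bounds on the norms of the blocks.

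**Lemma 1** (Peaked Blocks). *For every $\tau\in(0,1)$ there is an integer $L$ such that, given a finite set $V$ with $|V|\ge2$ and a rational subspace $\mathcal M\subseteq(\mathbb R^L)^V$, it is NP-hard to distinguish the following cases.*

- YES: *$\mathcal M$ contains a vector whose blocks are canonical basis vectors $e_{\ell(u)}$.*
- NO: *every $\mu\in\mathcal M$ has fewer than $\tau|V|$ blocks $\mu_u$ that are $\tau$-peaked.*

*Proof.* Take $\zeta:=\tau^6/64$, then $J=J(\zeta)$, then $\kappa:=\tau^6/(1024J^4)$. Define $\mathcal M$ by
$$\sum_{j\in\pi_{eu}^{-1}(b)}\mu_u(j)=\sum_{j\in\pi_{ev}^{-1}(b)}\mu_v(j),\qquad e=uv\in E,\ b\in[L'].\tag{6}$$
A satisfying labelling gives the YES case.

Conversely, suppose that $\mu\in\mathcal M$ has at least $\tau|V|$ peaked blocks. For each of them define
$$S_u:=\{j:|\mu_u(j)|\ge\tfrac\tau2\|\mu_u\|\},\qquad S'_u:=\{j:|\mu_u(j)|\ge\tfrac\tau{4J}\|\mu_u\|\}.$$
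Then $|S_u|\le4/\tau^2$ and $|S'_u|\le16J^2/\tau^2$.

The peaked vertices span at least $\tau^2|E|/2$ edges. The number of edges on which some $\pi_{eu}$ is not injective on $S_u'$ is at most $\sum_u\deg(u)\kappa|S'_u|^2/2\le\tau^2|E|/4$. After discarding these, at least $\tau^2|E|/4$ edges remain.

Let $e=uv$ be a remaining edge, with $\|\mu_u\|\ge\|\mu_v\|$. Choose $j$ with $|\mu_u(j)|\ge\tau\|\mu_u\|$ and put $b:=\pi_{eu}(j)$. The other elements of this fibre lie outside $S'_u$. Hence the left side of (6) has modulus at least $\frac34\tau\|\mu_u\|\ge\frac34\tau\|\mu_v\|$.

On the right side, indices outside $S_v'$ contribute at most $\frac14\tau\|\mu_v\|$, and at most one index lies in $S'_v$. That index must therefore exist and belong to $S_v$.

Now label each peaked $u$ independently and uniformly from $S_u$. Each remaining edge is satisfied with probability at least $\tau^4/16$, so some labelling satisfies at least $\zeta|E|$ edges. ∎

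### B. Arbitrary Sensing Matrices

Give $s\in\{-1,1\}^L$ the probability $w_s:=\prod_j\frac{1+\rho s_j}2$, and put $Y_j(s):=\frac1{1+\rho s_j}-1$. The $Y_j$ are then i.i.d., bounded, centred and non-degenerate. Define
$$\varphi_M(h):=\min_{\gamma\in\mathbb R}\big[M^2(\gamma h-1)^2+(\gamma-2)^2\big]=\frac{(2h-1)^2}{h^2+M^{-2}}.\tag{7}$$
For large $M$, a single variable gives $\mathbb E\varphi_M(1+Y_j)\approx1-\rho^2$, whereas $\varphi_M(1)\approx1$. A nearly Gaussian combination of the $Y_j$ cannot obtain this saving, because its tail reaches the near-pole at $h=0$.

**Lemma 2** (Cost of a Spread Block). *For every $\eta\in(0,\frac12)$ there are $M_0$ and $\tau\in(0,\eta]$, depending only on $\rho$ and $\eta$, with the following property. If $M\ge M_0$ and $\mu\in\mathbb R^L$ is not $\tau$-peaked, then $h:=1+\sum_j\mu(j)Y_j$ satisfies $\mathbb E\varphi_M(h)\ge1-\eta$.*

*Proof.* Since $\varphi_M$ increases with $M$, it suffices to treat $M=M_0$. Choose $a>0$ and $M_1$ such that $\varphi_{M_1}\ge1-\eta/2$ on $[1-a,1+a]$, and set $\sigma_0:=a\sqrt{\eta/2}$. Let $c_0>0$ bound from below the density of $\mathcal N(1,\sigma^2)$ on $[-\frac14,\frac14]$ for all $\sigma\in[\sigma_0,10]$. Put $M_0:=\max\{M_1,4,8/c_0\}$.

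Let $\sigma^2$ be the variance of $h$. If $\sigma\le\sigma_0$, Chebyshev's inequality gives $\mathbb E\varphi_{M_0}(h)\ge(1-\eta/2)^2\ge1-\eta$.

Otherwise $\mu\neq0$ and $\|\mu\|_3^3\le\tau\|\mu\|^3$. By the Berry–Esseen theorem, the probability that $h$ lies in any given interval is within $C_\rho\tau$ of its value under $\mathcal N(1,\sigma^2)$. Choose $\tau\le\eta$ with $C_\rho\tau\le\min\{0.09,c_0/M_0\}$.

- If $\sigma\ge10$, then $|h|\ge2$ with probability at least $1-0.16-0.09=\frac34$. On this event $\varphi_{M_0}(h)\ge\frac95$.
- If $\sigma_0<\sigma<10$, then $|h|\le1/M_0$ with probability at least $c_0/M_0$. On this event $\varphi_{M_0}(h)\ge M_0^2/8$.

In both cases the expectation is at least one. ∎

**Theorem 1** (Threshold for Arbitrary Matrices). *Fix $\varepsilon>0$.*

*(a) Program (4) attains the ratio $\alpha_{\rm arb}(\rho)+\varepsilon$ on every $B$ in polynomial time.*

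*(b) For every fixed $p\ge2$, attaining the ratio $\alpha_{\rm arb}(\rho)-\varepsilon$ is NP-hard. This remains true if the algorithm may return any $\gamma\in\mathbb R^m$, and only inputs with $mp\ge n+m$ and $f_\rho\le2^{-m}\|y\|^2$ are considered.*

*Proof.* Part (a) follows from Proposition 1. For (b) we may take $p=2$, since zero snapshots can be appended.

Fix a small $\eta$, take $\tau$ and $M_0$ from Lemma 2, and take an instance of Lemma 1. The sensors are the pairs $(u,s)\in V\times\{-1,1\}^L$. The signal $\xi$ lists the coordinates of $(t,\mu)$ in a rational basis of $\mathbb R\times\mathcal M$. Thus $n\le1+|V|L\le|V|2^L=m$, and $mp\ge n+m$.

Choose rationals $c_s$ with $w_s\le c_s^2\le(1+\eta)w_s$, and put $M:=\max\{\lceil M_0\rceil,2^m\}$. Define
$$B_{u,s}\,\xi:=c_s\begin{pmatrix}M\big(t+\sum_j\mu_u(j)Y_j(s)\big)\\ t\end{pmatrix},\qquad y_{u,s}:=c_s\begin{pmatrix}M\\2\end{pmatrix}.$$
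This construction takes polynomial time. The point $t=1$, $\mu=0$, $\gamma=\mathbf 1$ shows that $f_\rho\le2|V|$. As $\|y\|^2\ge M^2|V|$, we have $f_\rho\le2^{-m}\|y\|^2$.

In the YES case take $t=1$, $\mu_u=e_{\ell(u)}$ and $d_{u,s}=1+\rho s_{\ell(u)}$. Each of the two gain values occurs at half of the sensors, so $d\in\mathcal C_\rho$. The first snapshot is fitted exactly, and the second gives
$$f_\rho\le(1+\eta)|V|\,\mathbb E(1-\rho s_1)^2=(1+\eta)(1-\rho^2)|V|.$$

In the NO case let $\xi$ and $\gamma\in\mathbb R^m$ be arbitrary. If $t=0$, the second snapshot alone gives $f\ge4|V|$. Otherwise rescale the pair so that $t=1$. By (7) and Lemma 2, each block that is not peaked contributes at least $1-\eta$. Hence
$$f(\xi,\gamma)\ge(1-\tau)(1-\eta)|V|\ge(1-\eta)^2|V|.$$

For small $\eta$, the quotient of these two bounds exceeds $\alpha_{\rm arb}(\rho)-\varepsilon$. Evaluating $f$ at the algorithm's output then decides the instance. ∎

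### C. Random Sensing Matrices near the Counting Bound

We can no longer design $B$, so the instance must be carried by $y$ alone. Let $P$ be the orthogonal projector onto $\ker B^\top$. We call $B$ *$\eta$-balanced* if
$$\frac{1-\eta}m\|\lambda\|^2\le\|\lambda_i\|^2\le\frac{1+\eta}m\|\lambda\|^2\qquad\text{for all }\lambda\in\ker B^\top,\ i\in[m].$$
For a fixed integer $q\ge4$, we consider the dimensions
$$p=m^q,\qquad m\le mp-n\le m^{q-1}.\tag{8}$$
These include the counting bound $mp=n+m$. They also allow an excess $mp-n$ as large as $n^{1-2/(q+1)}$.

**Lemma 3** (Balanced Kernel). *Let $B$ be random, let (8) hold, and let $\eta\in(0,1)$. Then $B$ is $\eta$-balanced with probability at least $1-4mNe^{-c\eta^2m}$, where $c>0$ depends only on $X$.*

*Proof.* We first bound the diagonal of $P$. Let $a_1^\top,\dots,a_N^\top$ be the rows of $B$, and put
$$G:=(B^\top B+mI)^{-1},\quad G_j:=(B^\top B-a_ja_j^\top+mI)^{-1},\quad R:=I-BGB^\top .$$
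Then $R=m(BB^\top+mI)^{-1}\succeq P$ and $\operatorname{tr}R=N-n+m\operatorname{tr}G$. The Sherman–Morrison formula gives
$$R_{jj}=\frac1{1+a_j^\top G_ja_j},\qquad 0\le\operatorname{tr}G_j-\operatorname{tr}G\le\frac1m .$$

The matrix $G_j$ is independent of $a_j$. Conditionally on it, the Hanson–Wright inequality [15] states that
$$\mathbb P\big[|a_j^\top G_ja_j-\operatorname{tr}G_j|>z\big]\le2\exp\big(-c\min\{z^2/\|G_j\|_F^2,\ z/\|G_j\|\}\big).$$
Here $\|G_j\|\le1/m$ and $\|G_j\|_F^2\le\operatorname{tr}G_j/m$. For $z=(1+\operatorname{tr}G_j)/2$, the minimum is therefore at least $m/2$.

Set $T:=1+\operatorname{tr}G$. Outside an event of probability $2Ne^{-cm/2}$, we obtain $\frac1{3T}\le R_{jj}\le\frac2T$ for all $j$. Summing the lower bounds gives
$$\frac N{3T}\le N-n+mT.$$
One of the two terms $N-n$ and $mT$ is at least $N/(6T)$. By (8),
$$T\ge\min\Big\{\frac N{6(N-n)},\sqrt{\frac N{6m}}\Big\}\ge\frac{m^2}6 .$$
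Consequently $P_{jj}\le12/m^2$ for every $j$.

Now permute the rows of $B$ uniformly at random, which leaves its law unchanged. Condition on an unpermuted matrix satisfying the last bound. The rows $k_j^\top$ of an orthonormal basis matrix of its left kernel satisfy $\sum_jk_jk_j^\top=I$ and $\|k_j\|^2=P_{jj}\le b:=12/m^2$.

Each sensor receives a uniformly random set of $p$ of these rows. By the matrix Chernoff bound for sampling without replacement [16, Theorem 2.2], the sum of the corresponding $k_jk_j^\top$ has its spectrum in $[(1-\eta)\frac pN,(1+\eta)\frac pN]$, except with probability
$$2N\exp\Big(-\frac{\eta^2p}{3Nb}\Big)=2Ne^{-\eta^2m/36}.$$
Since $p/N=1/m$, a union bound over the sensors completes the proof. ∎

For balanced matrices, (2) is essentially a Rayleigh quotient on the positive orthant.

**Lemma 4** (Elimination of the Signal). *If $B$ is $\eta$-balanced, $\gamma>0$ and $h=1/\gamma$, then*
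$$\frac{\|P\bar hy\|^2}{(1+\eta)\langle h^2\rangle}\le\min_\xi f(\xi,\gamma)\le\frac{\|P\bar hy\|^2}{(1-\eta)\langle h^2\rangle}.$$

*Proof.* The orthogonal complement of the range of $\bar\gamma B$ is $\bar h\ker B^\top$. Hence
$$\min_\xi f(\xi,\gamma)=\max_{\lambda\in\ker B^\top}\big(2\lambda^\top\bar hy-\|\bar h\lambda\|^2\big).$$
Balance places $\|\bar h\lambda\|^2$ between $(1-\eta)\langle h^2\rangle\|\lambda\|^2$ and $(1+\eta)\langle h^2\rangle\|\lambda\|^2$. Maximising with either bound in its place gives the claim. ∎

Program (5) replaces the denominator $\langle h^2\rangle$ by $\langle h\rangle^2$. We next compute the largest loss that this can cause.

**Lemma 5** (Extremal Gains). *For $d\in\mathcal C_\rho$ and $h=1/d$,*
$$h_i\ge(1-\rho)\langle h\rangle,\qquad\langle h^2\rangle\le\alpha_{\rm rand}(\rho)\langle h\rangle^2.$$
*For some length $r$ depending only on $\rho$, a rational vector $g\in\mathcal C_\rho\subset\mathbb R^r$ attains equality in the second bound.*

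*Proof.* Put $t:=\langle h\rangle$ and $b:=1/(1-\rho)$. Since $d_i(2-d_i)\ge1-\rho^2$, we have $t\le\langle2-d\rangle/(1-\rho^2)=1/(1-\rho^2)$. Together with $h_i\ge1/(1+\rho)$, this gives the first bound. It also gives $z:=b/t-1\ge\rho$.

The Cauchy–Schwarz inequality with the weights $b-h_i\ge0$ yields
$$(b-t)^2\le\langle(b-h)h\rangle\,\langle(b-h)/h\rangle=(bt-\langle h^2\rangle)(b-1).$$
Rearranging,
$$\frac{\langle h^2\rangle}{t^2}\le1+z-\frac{1-\rho}\rho z^2 .$$
On $z\ge\rho$, the right side is largest at $z=\max\{\rho,\frac\rho{2(1-\rho)}\}$, where it equals $\alpha_{\rm rand}(\rho)$.

For $\rho\le\frac12$, equality holds at $g=(1-\rho,1+\rho)$. For $\rho>\frac12$, let a fraction $1-\rho$ of the entries of $g$ equal $1-\rho$, and let the others equal $2-\rho$. Then $g\in\mathcal C_\rho$, $\langle g^{-1}\rangle=\frac2{2-\rho}$ and $\langle g^{-2}\rangle=\frac1{1-\rho}+\frac\rho{(2-\rho)^2}$, which gives equality. ∎

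No efficient algorithm can avoid this loss in the Rayleigh quotient, unless $\mathrm P=\mathrm{NP}$.

**Proposition 2** (Gap on the Positive Orthant). *Fix $\eta>0$. Given a rational $m\times m$ matrix $Z$ with $\|Z\|\ge2^m$, it is NP-hard to distinguish the following cases.*

- YES: *for some $d\in\mathcal C_\rho$, the vector $h=1/d$ satisfies $\|Zh\|^2=\|h\|^2/\alpha_{\rm rand}(\rho)$.*
- NO: *every $h\ge0$ satisfies $\|Zh\|^2\ge\|h\|^2/(1+\eta)$.*

*Proof.* Take $g\in\mathbb R^r$ from Lemma 5, and put $W_k:=g_k^{-1}/\langle g^{-1}\rangle-1$ for $k\in[r]$. These numbers have mean zero and mean square $v:=\alpha_{\rm rand}(\rho)-1>0$. Let $\beta:=\min\{\max_kW_k,-\min_kW_k\}>0$. Take an instance of Lemma 1 with $\tau\le\eta\beta^2/(4v)$.

Index the $m=|V|r^L$ coordinates by $(u,s)\in V\times[r]^L$. Let $\mathcal V$ be the subspace of vectors
$$h_{u,s}=t+\sum_j\mu_u(j)W_{s_j},\qquad t\in\mathbb R,\ \mu\in\mathcal M .$$
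For such a vector,
$$\langle h\rangle=t,\qquad\operatorname{var}(h):=\langle h^2\rangle-\langle h\rangle^2=\frac v{|V|}\sum_u\|\mu_u\|^2 .$$
The subspace $\mathcal V$ contains $\mathbf 1$. It is proper, because the mean of $h_{u,s}$ over $s$ is the same for every $u$. Define
$$Z:=\tfrac1m\mathbf 1\mathbf 1^\top+2^mP_{\mathcal V^\perp}.$$
This matrix is computable in polynomial time, has norm $2^m$, and satisfies
$$\|Zh\|^2=m\langle h\rangle^2+4^m\|P_{\mathcal V^\perp}h\|^2 .$$

In the YES case put $d_{u,s}:=g_{s_{\ell(u)}}$. Then $d\in\mathcal C_\rho$ and $h=1/d\in\mathcal V$. Thus $\|Zh\|^2=m\langle h\rangle^2=\|h\|^2/\alpha_{\rm rand}(\rho)$.

In the NO case, first let $h\in\mathcal V$ be non-negative. Choosing each $s_j$ to minimise $\mu_u(j)W_{s_j}$ shows that $\|\mu_u\|_1\le t/\beta$ for every $u$. If $\mu_u$ is not peaked, the inequality $\|\mu_u\|^2\le\|\mu_u\|_1\|\mu_u\|_\infty$ further gives $\|\mu_u\|\le\tau t/\beta$. Fewer than $\tau|V|$ blocks are peaked, so
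$$\operatorname{var}(h)\le v(\tau+\tau^2)\,t^2/\beta^2\le\tfrac\eta2\,t^2.\tag{9}$$

For a general $h\ge0$, write $h=h'+e$ with $h'\in\mathcal V$ and $e\perp\mathcal V$. Put $t:=\langle h\rangle=\langle h'\rangle$. The vector $h'+\|e\|\mathbf 1$ is non-negative and lies in $\mathcal V$. By (9),
$$\operatorname{var}(h')\le\tfrac\eta2(t+\|e\|)^2\le\eta(t^2+\|e\|^2).$$
Therefore
$$\|h\|^2=mt^2+m\operatorname{var}(h')+\|e\|^2\le(1+\eta)(mt^2+m\|e\|^2)\le(1+\eta)\|Zh\|^2.\qquad∎$$

We can now prove the main result for randomised sensing.

**Theorem 2** (Threshold for Random Matrices). *Let $B$ be random with a finite alphabet. Fix $q\ge4$ and $\varepsilon>0$, and let $p$ and $n=n(m)$ satisfy (8), with $n(m)$ computable in time polynomial in $m$.*

*(a) With probability tending to one as $m\to\infty$, the method based on (5) has ratio $\alpha_{\rm rand}(\rho)+\varepsilon$ on $B$.*

*(b) Suppose that a polynomial-time algorithm has ratio $\alpha_{\rm rand}(\rho)-\varepsilon$ on $B$, with probability bounded away from zero for all large $m$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. This remains true if (3) is required only for data with $f_\rho\le2^{-m}\|y\|^2$.*

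*Proof.* Fix a small rational $\eta\le1/10$. By Lemma 3, $B$ is $\eta$-balanced with probability $1-o(1)$.

*(a)* After minimisation over $\xi$, the objective of (5) is $\|P\bar hy\|^2$. Let $d\in\mathcal C_\rho$ attain $f_\rho$, and put $h=1/d$. By Lemma 5, $h/\langle h\rangle$ is feasible in (5). Every feasible vector has mean one, and hence mean square at least one. Applying Lemma 4 first to the output and then to $d$, we obtain
$$f(\text{output})\le\frac{\|P\bar hy\|^2}{(1-\eta)\langle h\rangle^2}\le\frac{1+\eta}{1-\eta}\,\frac{\langle h^2\rangle}{\langle h\rangle^2}\,f_\rho\le\frac{1+\eta}{1-\eta}\,\alpha_{\rm rand}(\rho)f_\rho .$$

*(b)* Given $Z$ from Proposition 2, draw $B$ with $m$ sensors. Compute a rational basis matrix $K$ of $\ker B^\top$ whose columns are orthogonal and have squared norms in $[1,1+\eta]$. Gaussian elimination, unnormalised Gram–Schmidt orthogonalisation and rational rescaling do this in polynomial time.

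By (8), $K$ has at least $m$ columns. If $B$ is balanced, each sensor block $K_i$ has full column rank and $\|K_i\|^2\le(1+\eta)^2/m$. We reject if the rank condition fails. Otherwise, let $z_i$ be the $i$-th column of $Z$, padded with zeros, and define
$$y_i:=K_i(K_i^\top K_i)^{-1}z_i .$$
Then $K^\top\bar hy=\sum_ih_iz_i$, and so
$$\frac{\|Zh\|^2}{1+\eta}\le\|P\bar hy\|^2\le\|Zh\|^2\qquad\text{for all }h.\tag{10}$$

Assume that $B$ is balanced. Lemma 4 and (10) give
$$\text{YES:}\quad f_\rho\le\frac m{(1-\eta)\,\alpha_{\rm rand}(\rho)},\qquad\qquad\text{NO:}\quad f(\xi,\gamma)\ge\frac m{(1+\eta)^3}.$$
The second bound holds for all $\xi$ and all $\gamma>0$. By continuity of $f$, it holds on the whole domain of (2).

In both cases, the choice $\gamma=\mathbf 1$ gives $f_\rho\le m/(1-\eta)$, because the matrix constructed in Proposition 2 has $Z\mathbf 1=\mathbf 1$. Also, $z_i=K_i^\top y_i$ gives
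$$\|y\|^2\ge\frac{m\|Z\|_F^2}{(1+\eta)^2}\ge\frac{m4^m}{(1+\eta)^2}.$$
Hence $f_\rho\le2^{-m}\|y\|^2$.

Run the algorithm on $(B,y)$, and accept if it returns a feasible point with $f<m/(1+\eta)^3$. For small enough $\eta$, a YES instance is accepted with probability bounded away from zero. A NO instance can be accepted only if $B$ is unbalanced, which has probability $o(1)$. A constant number of independent repetitions therefore decides an NP-hard problem with bounded error. ∎

Both thresholds tend to infinity as $\rho\to1$, and the minimum in (2) is at most $f_\rho$ for every $\rho$. Thus (2) has no polynomial-time constant-factor approximation in either setting, under the respective complexity assumptions. At $\rho=0.99$, the value used in the imaging experiment of [1], the two thresholds are about $50.25$ and $25.75$. The lower bounds cover every polynomial-time variant of projected gradient descent, whatever its initialisation or step sizes.

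### D. Oversampled Random Sensing Matrices

Some upper bound on $mp$ is necessary in Theorem 2. To show this, we search a low-dimensional eigenspace exhaustively, in the spirit of the subspace enumeration used in [17].

**Theorem 3** (Near-Optimality by Oversampling). *Let $B$ be random and $\varepsilon\in(0,\frac12)$. There is a constant $C$, depending only on $\rho$ and $X$, with the following property. If $mp\ge C\varepsilon^{-8}(n+m)$, then with probability at least $1-2e^{-(n+m)}$ the ratio $1+\varepsilon$ is attained on $B$ by an algorithm that uses one call to Proposition 1, two symmetric eigendecompositions, and $\varepsilon^{-C/\varepsilon^2}\operatorname{poly}(N)$ further real arithmetic operations.*

*Proof.* Below, $C$ may change from line to line. Rescale $B$ by $N^{-1/2}$. Let $k\ge4$ be an integer to be chosen, and put $\delta:=k^{-2}$.

*Concentration.* We need the weighted covariance bound of [1, Lemma 1],
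$$\|B^\top\bar\theta B-\langle\theta\rangle I\|\le\delta\|\theta\|_\infty\qquad\text{for all }\theta\in\mathbb R^m.\tag{11}$$
By convexity, it suffices to consider the $2^m$ sign vectors. For each of them, it suffices to bound the quadratic form by $\delta/2$ on a $\frac14$-net of the sphere with at most $9^n$ points. By Bernstein's inequality [18], each such bound fails with probability at most $2e^{-c\delta^2N}$. Thus (11) holds with the stated probability when $N\ge Ck^4(n+m)$.

Choosing the signs of $\theta$ in (11) gives, for unit vectors $u,u'$,
$$\sum_i\big|u^\top B_i^\top B_iu'-u^\top u'/m\big|\le\delta .$$
Hence $\sum_i\|U^\top B_i^\top B_iU\|\le1+j^2\delta$ for every matrix $U$ with $j$ orthonormal columns.

Let $Q$ be a block-diagonal orthogonal projector whose $m$ blocks have rank at most $r$. Then $\operatorname{tr}(U^\top B^\top QBU)\le r(1+j^2\delta)$. Taking for $U$ the leading eigenvectors shows that the $j$-th largest eigenvalue satisfies
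$$\lambda_j(B^\top QB)\le r(1/j+j\delta).\tag{12}$$

*Locating the optimal signal.* Let $(x,d)$ minimise $f$ over $\mathbb R^n\times[1-\rho,1+\rho]^m$, and put $\nu:=y-\bar dBx$. Then $\|\nu\|^2\le f_\rho$. The normal equations give $B^\top\bar d\nu=0$, and hence $\|x\|\le C\|y\|$. Proposition 1 supplies a point of residual $\sigma^2$, with $\|\nu\|\le\sigma\le C\|\nu\|$. We may assume $\sigma>0$.

Let $Q$ project the $i$-th block onto the span of $y_i$, and put $H:=B^\top(I-Q)B$. By (11) and (12), the second smallest eigenvalue of $H$ is at least $\frac12-3\delta\ge\frac14$. Since $B_ix=(y_i-\nu_i)/d_i$, we also have $x^\top Hx\le\|\nu\|^2/(1-\rho)^2$. If $e$ is a unit eigenvector for the smallest eigenvalue of $H$, it follows that
$$x=ae+w,\qquad w\perp e,\qquad\|w\|\le C\sigma .$$

Next let $Q'$ project the $i$-th block onto the span of $y_i$ and $B_ie$. Let $\mathcal U$ be spanned by the leading $\min\{k,n\}$ eigenvectors of $B^\top Q'B$. By (12), $\|P_{\mathcal U^\perp}B^\top Q'\|\le2/\sqrt k$. The vector
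$$z:=\bar d(y-a\bar dBe)=\bar d\nu+\bar d^{\,2}Bw$$
satisfies $Q'z=z$, $\|z\|\le C\sigma$ and $B^\top z=B^\top\bar d^{\,2}Bw$. By (11), $\|B^\top z-\langle d^2\rangle w\|\le4\delta\|w\|$. As $\langle d^2\rangle\ge(1-\rho)^2$, we conclude that $x':=ae+P_{\mathcal U}w$ satisfies
$$\|x-x'\|\le C\sigma/\sqrt k .$$

*Enumeration.* We have $|a|\le C\|y\|$ and $\|y\|\le C_0(|a|+\sigma)$ for some $C_0$ depending only on $\rho$.

- If $\|y\|\ge2C_0\sigma$, put $s:=\|y\|/|a|$, which lies in $[1/C,C]$.
- Otherwise $|a|\le C\sigma$, and we put $s:=1$.

In both cases $sx'\in\{0,\pm\|y\|e\}+\mathcal B$, where $\mathcal B$ is the ball of radius $C\sigma$ in $\mathcal U+\mathbb Re$. This set is determined by the data. Replacing $\mathcal B$ by a $\sigma/\sqrt k$-net gives at most $(Ck)^{k+1}$ candidates.

For each candidate $\xi$, minimise $f(\xi,\cdot)$ over $\gamma\ge0$, which can be done sensor by sensor in closed form. Return the best pair, rescaled into the simplex. If its gain vector is zero, return $(0,\mathbf 1)$, which has the same residual.

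Some candidate satisfies $\|\xi/s-x\|\le C\sigma/\sqrt k$. Therefore
$$\sqrt{f(\text{output})}\le\sqrt{f(\xi,d/s)}\le\|\nu\|+C\sigma/\sqrt k\le(1+C/\sqrt k)\sqrt{f_\rho}.$$
Taking $k=\lceil C\varepsilon^{-2}\rceil$ completes the proof. ∎

## IV. Conclusion

For worst-case noisy data, the global optimality proved in [1] cannot be extended to arbitrary matrices, nor to random matrices at the counting bound, under standard complexity assumptions. The best polynomial-time substitutes are the ratio $\alpha_{\rm arb}(\rho)$ in the first case and, in the dimensions (8), the strictly smaller ratio $\alpha_{\rm rand}(\rho)$ in the second. Convex programs attain both, and sufficient linear oversampling brings the ratio arbitrarily close to one.

The lower bounds concern the residual rather than the estimation error. Their data are chosen after the matrices, so they make no claim about noiseless measurements, a signal fixed in advance, or random noise. For random matrices, the thresholds for a bounded number of snapshots, and for a small fixed oversampling factor, remain open.
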